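# Binding by Necessity: A Normal Form for Norm-Bounded Transformers on Random Pointer-Chasing

Claude

*Autonomous unpublished manuscript*

## Abstract

The ATR⁺⁺ benchmark scores multi-hop retrieval by accuracy and by an interchange-intervention signature, which it derives for one hand-built Transformer. We ask which parts of a mechanism the task forces on every solver. Fix the hop count, let the document consist of independent random parent pointers with $m$ keys per level, and let the query be one token. Consider any softmax Transformer of depth $L$ and arbitrary width whose Lipschitz constants and head count are at most $\Lambda$. If $(\Lambda\log m)^L=m^{o(1)}$, we prove that on almost every instance its response to corruptions of the queried chain has a normal form. It is carried by $m^{o(1)}$ activation sites, each site depends on one contiguous segment of the chain, and each segment is assembled from at most three segments of the previous layer. Consequently, every accurate model in this class composes hops, passes a family of counterfactual interchange tests, and stores composite bindings in the document whenever its depth is at most the hop count. The threshold is sharp in the following sense. Given $\Lambda\ge C\log^2m$, a constant minimum depth and $\Lambda^L=m^{\Omega(1)}$, some exact solver of logarithmic width is unaffected by every patch of $m^{\Omega(1)}$ or fewer sites at one of its layers.

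## Table of Contents

1. Introduction: possible versus necessary mechanisms.
2. Related Work: universality, depth bounds, sensitivity, and planted structures in circuit complexity.
3. Task Family and Model Class: random pointers; norm-bounded Transformers.
4. Mechanistic Evaluation Protocol: binding circuits; the normal form and its consequences.
5. Upper Bounds: influence of a site; cutting a link; proof of the normal form.
6. Lower Bounds for High-Gain Models: freedom of bracketing; delocalized solvers.
7. Discussion: what a signature certifies; limitations.
8. Conclusion.

## 1 Introduction

There is a difference between a mechanism that a model *can* use and one that it *must* use. A construction establishes the first, and an experiment finds an instance of it in one trained network. Neither constrains the next network that reaches the same accuracy. Yet mechanistic evaluation depends on such a constraint: a leaderboard that looks for bindings at particular sites assumes that solvers keep their bindings at sites.

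ATR⁺⁺ [1] makes this assumption explicit. It poses $k$-hop ancestor retrieval, builds a Transformer that follows one pointer per layer, and describes the response of that circuit to interchange interventions. It then suggests that any successful model of small dimension has to place bindings at identifiable locations. Its streaming lower bound does not prove this. That bound excludes a small recurrent state, but it leaves room for a Transformer that spreads each binding over the whole cache, or mixes unrelated parts of the chain.

We show that, on random pointers, bounded weights and moderate depth exclude these alternatives. Call the query and the records on its ancestor path the *links* of the chain. Label each activation by the links whose corruption changes it appreciably. A priori there could be many nonempty labels, and they could be arbitrary sets. We prove that few labels are nonempty, that every one is an interval, and that intervals grow only by joining touching intervals along residual connections and heavy attention edges. The theorem assumes nothing about training, and the depth need not be optimal for the task.

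The reason is that corrupting a link makes the two remaining pieces of the chain independent. A site of a bounded Transformer reacts to few records, so it reacts to both pieces with probability about $m^{-2}$. There are only about $m$ sites. Hence no site sees across a cut, and applying this fact to suitable auxiliary heads shows that attention cannot reach across one either.

We make three contributions.

1. We prove the normal form (Theorem 1) and deduce that accuracy forces hop composition, counterfactual interchange behavior and document-side binding (Corollary 2).
2. We extend its localization part to any document with independent slots, when the corrupted position is well spread (Theorem 3). In that setting this gives the cheap and faithful approximation to the signature requested in [1].
3. We show that the dependence on $\Lambda^L$ is necessary, and that small dimension cannot replace it (Theorem 9).

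## 2 Related Work

**Mechanistic evaluation and universality.** Interchange interventions come from causal abstraction [2], and our faithfulness condition is a worst-case, single-layer form of causal scrubbing [3]. Arora et al. [4] introduced ATR and used interventions to distinguish induction from direct retrieval. The hypothesis that different networks share circuits was put forward by Olah et al. [5]. For path-finding tasks, Brinkmann et al. [6] and Saparov et al. [7] found trained Transformers that build and merge subpaths. Theorem 1 shows that, in our setting, behavior of this kind is unavoidable.

**Non-uniqueness and conditional guarantees.** Accurate Transformers can have very different attention patterns [8], and one model can contain several faithful circuits [9]. Positive results typically follow a specific training algorithm on a specific architecture [10, 11], or assume properties of attribution scores [12]. We quantify over all weights within a norm bound.

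**Depth and pointer-chasing.** Sanford, Hsu and Telgarsky [13] give the pointer-doubling construction and a conditional lower bound. Chen, Peng and Wu [14] prove unconditional lower bounds for function composition in decoders. These results concern which resources suffice. Our question concerns the internal structure of the models that succeed.

**Sensitivity.** Hahn and Rofin [15] bound Transformer sensitivity with a constant that is exponential in the query–key norms above the first layer. Sharp retrieval uses logits of order $\log m$, so we need polynomial dependence. We prove the required estimate by the classical route: Håstad's switching lemma [16], in a weighted version of Razborov's encoding proof [17], followed by Boppana's passage from restrictions to sensitivity [18].

**Planted structures in circuit complexity.** The closest earlier idea is Rossman's [19, 20]. He associates to each gate of a Boolean circuit the part of a planted clique or path to which it is sensitive, and studies how these parts combine. We borrow that labeling. Our activations are real vectors and softmax couples all of a head's inputs, so we need quantitative labels and the auxiliary heads of Section 5. We use them to describe successful models and their response to interventions.

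## 3 Task Family and Model Class

**Random pointers.** We use a leveled version of the hard distribution in [1, §6], so that the pointers form a forest. Fix $k\ge1$ and put $K=k+2$. There are levels $1,\dots,k+1$, each with keys $[m]$, where $m\ge2$. Each key of each level has a *record*, which is an independent uniform pair (parent key, type) in $[m]\times\Sigma$. Here $|\Sigma|=M\ge2$. A parent key refers to the next level and is ignored at level $k+1$.

The query is a uniform key $z_1$ of level 1. Let $z_{j+1}$ be the parent of $z_j$. The answer $y(x)$ to the instance $x$ is the type of $z_{k+1}$.

The prompt has $n\le4(k+1)m$ tokens. The last token is the query. Every other token depends on at most one record, in an arbitrary fixed layout. Thus a record may occupy several tokens, and dividers and blanks are allowed. A random layout independent of the records is handled by conditioning.

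**Bounded Transformers.** A *site* is a position together with a layer in $\{0,\dots,L\}$. Site $u$ carries an activation $h_u$ in the unit ball of a normed space of any dimension. At layer 0 it is an arbitrary function of the token and its position. For a higher site, let $u^-$ be the site directly below it. Each of the $H\ge1$ heads of $u$ computes

$$o=\sum_w\alpha_wV(h_w),\qquad \alpha_w\propto\exp\sigma(h_{u^-},h_w),$$

where $w$ ranges over a fixed nonempty set of sites in the previous layer. Then $h_u=\Phi(h_{u^-},o_1,\dots,o_H)$. The maps $\sigma,V,\Phi$ and the masks may depend on the layer, head and positions. Document sites do not attend to the query position. Within the document, both causal and bidirectional masks are allowed.

For $\Lambda\ge2$, the model is **$\Lambda$-bounded** if $H\le\Lambda$ and:

- $|\sigma(g,h)-\sigma(g',h')|\le\Lambda(\|g-g'\|+\|h-h'\|)$;
- each $V$ is 1-Lipschitz and takes values in a unit ball;
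- each $\Phi$ is $\Lambda$-Lipschitz in the maximum norm of its arguments and takes values in the unit ball;
- each output log-probability is a $\Lambda$-Lipschitz function of the query's final activation.

The size of the logits is not restricted, so arbitrary positional biases are included. Consider a standard pre-norm Transformer of width $d$ with a Lipschitz nonlinearity, whose embedding, bias and operator norms and inverse normalization constant are at most $W$. After rescaling, it is $\Lambda$-bounded with $\Lambda=\mathrm{poly}(W,H,L,d)$.

We write $\log$ for the base-two logarithm. Log-probabilities are natural logarithms.

## 4 Mechanistic Evaluation Protocol

**Links and corruptions.** Link 0 is the query. For $1\le j\le k+1$, link $j$ is the record of $z_j$. Draw one independent replacement for each link. For $S\subseteq\{0,\dots,k+1\}$, the *corner* $x^S$ is the instance in which the links of $S$ take their replacement values. Links always refer to the original chain. Probabilities below are over the instance and the replacements. Put

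$$\mu_u(j)=\max_S\|h_u(x^S)-h_u(x^{S\triangle\{j\}})\|.$$

To *patch* sites of a layer is to copy their activations from another run and recompute the higher layers. Two outputs are *$\varepsilon$-close* if all their log-probabilities differ by at most $\varepsilon$. This is the scale of the likelihood-restoration score in [1].

**Binding circuits.** An *$(\varepsilon,R)$-binding circuit* is a set $\mathcal C$ of at most $R$ sites, each labeled by a nonempty **interval** $I(u)$ of links, with the three properties below. We set $I(u)=\emptyset$ outside $\mathcal C$. A *source* of $u$ is either $u^-$ or a site that receives attention weight at least $1/R$ from some head of $u$ at some corner.

- **(C1) Faithfulness.** Fix a layer and a corner $S$. For every site $u$ of that layer, choose any $S_u$ with $S_u\cap I(u)=S\cap I(u)$, and give $u$ its activation from $x^{S_u}$. The resulting output is $\varepsilon$-close to the output on $x^S$.
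- **(C2) Exact labels.** If $j\in I(u)$, then $\mu_u(j)\ge1/R$.
- **(C3) Composition.** A layer-0 label is a single link and sits on a token of that link. Every higher $u\in\mathcal C$ has sources $w_1,w_2\in\mathcal C$, possibly equal, such that $I(u)$ lies in the smallest interval containing $I(w_1)\cup I(w_2)$. If these two labels leave a gap, the gap lies in $I(u^-)$.

**Theorem 1 (normal form).** *There is a constant $c_k$ such that the following holds. Let $0<\varepsilon\le1/4$ and*

$$R=\big((\Lambda\log m)^L/\varepsilon\big)^{c_k}.$$

*On the distribution of Section 3, every $\Lambda$-bounded Transformer of depth $L$ has an $(\varepsilon,R)$-binding circuit with probability at least $1-\varepsilon-R/m$.*

For fixed depth, fixed $\varepsilon$ and polylogarithmic $\Lambda$, the circuit has polylogarithmic size.

**What accuracy adds.** Let $\mathrm{err}$ be the probability that the model gives the correct answer probability less than $2/3$.

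**Corollary 2 (accuracy forces the mechanism).** *In the setting of Theorem 1, the following hold.*

*(a) With probability at least $1-\mathrm{err}-\varepsilon-R/m$, the circuit exists and passes all tests of the following form. Take a layer $\ell$ and sets $D,D'$ of links at distance at least $3^\ell$ from each other. Patch the layer-$\ell$ sites whose labels meet $D$ from $x^{D'}$ into $x^{D}$. Then the most likely output is $y(x)$.*

*(b) With probability at least $1-3\,\mathrm{err}-2/M-\varepsilon-(R+K)/m$, the circuit exists and:*

- *the output site is labeled by the entire chain;*
- *every link is joined to the output by a path of sources whose labels contain it;*
- *for every $r\in[1,K]$, some label has length in $[r,3r)$;*
- *some document site has a label of length at least $(k+1)/L$.*

To read (a), take $D=\{j\}$ and $D'=\{k+1\}$. The base run has a wrong pointer, and the donor run has a wrong final type. Typically neither has answer $y(x)$. The patched model returns $y(x)$ because it follows the donor's pointer into the base document. This is the standard test that a site carries a pointer rather than an answer.

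The last item of (b) is a bind-then-read statement. If $L\le k$, the model combines consecutive records in the document before it sees the query.

**Other document distributions.** Localization needs only independence and a well-spread corruption.

**Theorem 3 (localization).** *Let a $\Lambda$-bounded Transformer of depth $L\le n$ read $n-1$ document tokens and a query token. Suppose each document token depends on at most one of the independent finite random variables $Y=(Y_1,\dots,Y_r)$. Choose the query and an index $t$ in any way such that $\Pr[t=i\mid Y]\le\kappa/n$ for all $i$, where $\kappa\ge1$. Corrupt the document by independently resampling $Y_t$.*

*For $0<\varepsilon\le1/4$, let $\mathcal C$ consist of the sites whose activation changes by more than $\varepsilon/(\Lambda(5\Lambda^2)^L)$. With probability at least $1-\varepsilon$,*

$$|\mathcal C|\le\kappa\,\varepsilon^{-2}(\Lambda\log(n/\varepsilon))^{O(L)}.$$

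*For every set $A$ of sites in one layer, patching $A$ and patching $A\cap\mathcal C$ from the clean run into the corrupted run give $\varepsilon$-close outputs.*

For example, condition on a PCFG derivation and its markers, and suppose that preterminals emit their types independently. Suppose also that each node has $O(1)$ tokens and at most $a$ dependents, and that the queried node is uniform and has a $k$-th ancestor with constant probability. Conditional on that event, resampling the ancestor's type satisfies the hypothesis with $\kappa=O(a^k)$.

Two forward passes identify $\mathcal C$. Another $|\mathcal C|$ passes give the restored log-likelihood of every single-site intervention to within $\varepsilon$.

## 5 Upper Bounds: Every Bounded Transformer Has a Binding Circuit

The first three lemmas allow any layered network of sites obeying the bounds of Section 3. Layers may have different sizes, and several sites may share a predecessor $u^-$. This lets us add auxiliary sites later.

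### One layer

**Lemma 4.** *Evaluate a site $u$ on two assignments to the previous layer, and let $\Delta_w$ be the distance between the two activations of $w$. For some head of $u$, with weights $\alpha$ taken from one of the two runs,*

$$\Delta_u\le2\Lambda^2\Delta_{u^-}+3\Lambda^2\sum_w\alpha_w\Delta_w.\tag{1}$$

*In particular, moving every layer-$\ell$ activation by at most $\delta$ moves the output log-probabilities by at most $\Lambda(5\Lambda^2)^{L-\ell}\delta$.*

*Proof.* For a given head, let $\alpha$ come from the run with the larger softmax denominator and $\alpha'$ from the other. Then $\alpha'_w\ge\alpha_we^{-|\sigma_w-\sigma'_w|}$, so

$$\|\alpha-\alpha'\|_1=2\sum_w(\alpha_w-\alpha'_w)_+\le2\Lambda\Big(\Delta_{u^-}+\sum_w\alpha_w\Delta_w\Big).$$

The head output moves by at most $\|\alpha-\alpha'\|_1+\sum_w\alpha_w\Delta_w$. Take the head that moves most and apply the bound on $\Phi$. Iterating (1) gives the last claim. ∎

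### The total influence of a site

Consider finitely many *terms*, that is, consistent conjunctions of at most $q$ Boolean literals. Term $T$ has a weight $c_T>0$. For a partial assignment $\rho$, let $Z(\rho)$ be the total weight of the terms it satisfies. Let $U(\rho)$ be the total weight of those it neither satisfies nor falsifies. Call $\rho$ *$\eta$-settled* if $U(\rho)\le\eta Z(\rho)$.

A *$p$-random restriction* leaves each variable free with probability $p$ and otherwise fixes it uniformly, independently across variables.

**Lemma 5.** *Let $0<\eta\le1$, $p\le1/2$, and let $s\ge1$ be an integer. Except with probability $(32pq/\eta)^s$, a $p$-random restriction can be extended by a decision tree of depth less than $s$ whose leaves are all $\eta$-settled.*

*Proof.* Given the restriction $\rho$, grow a random tree. At an unsettled node $\rho'$ of depth less than $s$, draw an undecided term $T$ with probability $c_T/U(\rho')$. Query its free variables in order, stopping early if depth $s$ is reached. If no node has depth $s$, the tree is as required. It therefore suffices to bound the expected number of nodes of depth $s$.

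Such a node is described by terms $T_1,\dots,T_j$ and answers $\pi_1,\dots,\pi_j$ on disjoint blocks of variables of total size $s$. Put $\rho_0=\rho$ and $\rho_i=\rho_{i-1}\pi_i$. Given $\rho$, this description occurs with probability $\prod_ic_{T_i}/U(\rho_{i-1})$.

Let $\pi_i^*$ assign block $i$ in agreement with $T_i$, and put $\beta_i=\rho_{i-1}\pi_i^*\cdots\pi_j^*$. Then $\beta_i$ does not falsify $T_i$. Write $A=Z+U$ for the weight not falsified. Since $\beta_i$ extends the unsettled assignment $\rho_{i-1}$,

$$A(\beta_i)\le A(\rho_{i-1})\le(2/\eta)\,U(\rho_{i-1}).$$

Also $\Pr[\rho]=(2p/(1-p))^s\Pr[\beta_1]\le(4p)^s\Pr[\beta_1]$. The contribution of this $\rho$ and description is thus at most

$$(8p/\eta)^s\,\Pr[\beta_1]\prod_i\frac{c_{T_i}}{A(\beta_i)}.$$

For each queried variable, record its index in its term, its answer, and whether it ends a block. There are at most $(4q)^s$ such lists. The list, $\beta_1$ and $T_1,\dots,T_{i-1}$ determine $\beta_i$. With all the terms, they determine $\rho$ and the description. For a fixed list and $\beta_1$, summing the product over $T_j$, then $T_{j-1}$, and so on gives at most 1. Summing over lists and $\beta_1$ proves the bound. ∎

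Let $Y$ have independent finite coordinates and let $Y'$ be an independent copy. Write $Y^{(t)}$ for $Y$ with coordinate $t$ taken from $Y'$. The *total influence* of $g$ at $(Y,Y')$ is $\sum_t\|g(Y)-g(Y^{(t)})\|$.

**Lemma 6.** *Consider a $\Lambda$-bounded network of depth $L$ with $N$ sites, in which each layer-0 activation depends on at most one coordinate. Let $0<\gamma<1$ and $s=\lceil\log(4\Lambda N/\gamma)\rceil$. With probability at least $1-\gamma$, every site has total influence at most*

$$B=(32\Lambda s)^{4L+1}.$$

*Proof.* Draw two independent values for each coordinate, and let a uniform bit $\xi_t$ decide which goes to $Y$ and which to $Y'$. Fix the values. The activations are now functions of $\xi$, and replacing coordinate $t$ flips $\xi_t$.

Call a function *$(r,\omega)$-tame* if there is a decision tree of depth at most $r$ with the following property. On each leaf there are numbers $\lambda_t\ge0$ with $\sum_t\lambda_t\le\omega$, such that flipping a free variable $t$ anywhere in the leaf changes the function by at most $\lambda_t$. Further restriction preserves tameness.

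Layer 0 is $(s,1/(2\Lambda))$-tame. We show that two random restrictions carry this property from one layer to the next.

*First restriction: the heads.* Fix a head of $u$. For each visible site $w$, and each consistent pair of leaves of the trees of $u^-$ and $w$, form their conjunction $T$. It has at most $2s$ literals. Let $\lambda_{T,t}$ be the sum of the two leaf weights, so that $\sum_t\lambda_{T,t}\le1/\Lambda$.

On the subcube of $T$, the logit of $w$ varies by at most 1. Let $c_T$ be the minimum of its exponential there. Let $E_T$ equal that exponential on the subcube and 0 elsewhere, so $c_T\le E_T\le ec_T$ on the subcube. The head output is $\sum_TE_TV_T/\sum_TE_T$, where $V_T$ is the value of the corresponding site.

Apply Lemma 5 with $\eta=1$ and $p_1=1/(128s)$. It fails with probability at most $2^{-s}$. On a settled leaf we have $U\le Z$, and the denominator is at least $Z>0$. Flipping a free variable $t$ changes the output by at most

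$$\frac1Z\sum_T\big(\|E_TV_T-E'_TV'_T\|+|E_T-E'_T|\big).$$

Falsified terms contribute nothing. Any other term that contains $t$ is undecided and contributes at most $2ec_T$. A term that does not contain $t$ contributes at most $3ec_T\Lambda\lambda_{T,t}$. Summing these bounds over $t$ gives

$$\frac{4esU+3e(Z+U)}{Z}\le28s.$$

So the head output is $(s,28s)$-tame. Query the trees of $u^-$ and of all heads in succession and apply $\Phi$. This shows that $h_u$ is $(2\Lambda s,29\Lambda^2s)$-tame.

*Second restriction: restoring the parameters.* Make each leaf of this new tree a term of weight 1. For each leaf, each free variable $t$ with $\lambda_t>0$, and each bit, add the term "this leaf, and $\xi_t$ equals this bit" with weight $\Lambda\lambda_t$. All terms have at most $4\Lambda s$ literals. Every partial assignment has $Z\le1+29\Lambda^3s$.

Apply Lemma 5 with $\eta=1/(32\Lambda^3s)$ and $p_2=1/(2^{13}\Lambda^4s^2)$. Again it fails with probability at most $2^{-s}$. At a settled assignment, $U<1$. No leaf term is then undecided, so the old leaf is determined. Both terms of each remaining free variable are undecided, so $2\Lambda\sum_{t\text{ free}}\lambda_t<1$. Hence $h_u$ is $(s,1/(2\Lambda))$-tame.

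*Conclusion.* We used Lemma 5 at most $2\Lambda N$ times, so the total failure probability is at most $\gamma/2$. The combined restriction is $p$-random with $p=(2^{20}\Lambda^4s^3)^{-L}$. Generate it from a uniform $\xi$ and an independent $p$-random set $F$ of free variables. On success, for every site, the changes at $\xi$ caused by the variables of $F$ sum to at most $2s+1$.

Suppose some site has total influence greater than $B$ at $\xi$. Its sum over $F$ has mean $\nu>pB\ge32s$ and variance at most $2\nu$. By Chebyshev's inequality, it exceeds $2s+1$ with probability at least $1/2$. Such $\xi$ therefore have probability at most $\gamma$. ∎

**Proof of Theorem 3.** Let $\delta$ be the threshold defining $\mathcal C$. Apply Lemma 6 to the document sites with $\gamma=\varepsilon/2$. On its good event, each site is moved by more than $\delta$ by at most $B/\delta$ coordinates. The expected number of document sites in $\mathcal C$ is then at most $(L+1)\kappa B/\delta$. Markov's inequality gives the size bound, after adding the $L+1$ query sites. The two patched layers differ by at most $\delta$ at every site, so Lemma 4 gives the last claim. ∎

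### Cutting a link

From now on, implicit constants depend on $k$.

We first make the query look like a record. Add a level 0 with $m$ independent uniform records. For each of them, add a copy of the query position whose token is that record's parent key. Each copy attends only to the document and to itself. Choose $z_0\in[m]$ uniformly and regard copy $z_0$ as the real query. The distribution of the real run is unchanged, and link 0 is now the record of $z_0$. The extended network has $O(mL)$ sites. Their activations are functions of the extended document alone, with no dependence on $z_0$.

The *face* of a link $b$ is the set of corners $S\ni b$. A function $g$ is *$\theta$-sensitive to $j$* on a set of corners if $\|g(x^S)-g(x^{S\triangle\{j\}})\|>\theta$ for some $S$ in that set.

**Lemma 7.** *Let $g_1,\dots,g_J$ be functions of the extended document with values in normed spaces. Suppose that with probability at least $1-1/m$ all have total influence at most $B$. Let $\theta>0$.*

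*(i) With probability at least $1-\varepsilon/2-O(1/m)$, at most $O(JB\log m/(\varepsilon\theta m))$ of them are $\theta$-sensitive to some link at some corner.*

*(ii) With probability at least $1-O\big(1/m+J(B\log m)^2/(\theta m)^2\big)$, there are no $i$ and $a<b<c$ such that $g_i$ is $\theta$-sensitive to both $a$ and $c$ on the face of $b$.*

*Proof.* We begin with two facts about the distribution.

*Fibers are small.* A composition of $d\le K$ independent uniform maps $[m]\to[m]$ is at most $\kappa$-to-one with probability at least $1-1/m$, where $\kappa=3(K+1)\log m$. Indeed, the sizes of the successive preimages of a point satisfy $N_0=1$ and $N_{i+1}\sim\mathrm{Bin}(m,N_i/m)$. For $r\ge1$,

$$\mathbb E\big(1+\tfrac1{r+1}\big)^{N_{i+1}}\le\mathbb E\,e^{N_i/(r+1)}\le\mathbb E\big(1+\tfrac1r\big)^{N_i}.$$

Thus $\mathbb E(1+\frac1{d+1})^{N_d}\le2$, and $\Pr[N_d\ge\kappa]\le2m^{-3}$. A union bound over the $m$ points proves the fact.

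*Every corner is uniform.* Take the replacement links from an independent extended document $x'$. Fix $S$, and obtain $(X,X')$ from $(x,x')$ by exchanging the records of the links in $S$. For fixed $z_0$ this is a bijection. To invert it, trace the chain from $z_0$ using $X'$ at levels in $S$ and $X$ elsewhere, and exchange back. Hence $X,X',z_0$ are independent and uniform. Moreover $X=x^S$, and $x^{S\triangle\{j\}}$ is $X$ with the record of $z_j$ taken from $X'$.

Put $\theta_0=\theta/(2K+1)$. Let $A_i^j$ be the set of level-$j$ keys whose replacement from $X'$ changes $g_i(X)$ by more than $\theta_0$. It depends only on $X$ and on level $j$ of $X'$. Except with probability $1/m$, all these sets have size at most $B/\theta_0$.

For (i), condition on $(X,X')$. The key $z_j$ is the image of $z_0$ under a composition of independent uniform maps. Outside an event of probability $O(1/m)$, it lies in $A_i^j$ with conditional probability at most $\kappa B/(\theta_0m)$. Sum over $i,j,S$ and apply Markov's inequality.

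For (ii), fix $a<b<c$ and $S\ni b$. Condition on $X$ and on all levels of $X'$ other than $b$. This determines $A_i^a$ and $A_i^c$, as well as the maps taking $z_0$ to $z_a$ and $z_{b+1}$ to $z_c$. Since $b\in S$, the key $z_{b+1}$ is read from level $b$ of $X'$. It is therefore uniform and independent of $z_0$. Outside a set of conditionings of probability $O(1/m)$,

$$\Pr[z_a\in A_i^a\text{ and }z_c\in A_i^c\text{ for some }i]\le J\Big(\frac{\kappa B}{\theta_0m}\Big)^2.$$

By a union bound, with the stated probability no $g_i$ is changed by more than $\theta_0$ by links on both sides of $b$ *at the same corner* of the face of $b$.

It remains to treat different corners. Suppose toggling $a$ changes $g_i$ by more than $\theta$ at $S$, and toggling $c$ does so at $S'$, both in the face of $b$. Toggle the links to the right of $b$, one at a time, until $S$ agrees with $S'$ there. As long as the change caused by $a$ exceeds $\theta_0$, such a toggle moves each endpoint of the $a$-edge by at most $\theta_0$. The change therefore stays above $\theta-2K\theta_0=\theta_0$.

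Symmetrically, move $S'$ until it agrees with $S$ to the left of $b$. The two walks end at the same corner, where both $a$ and $c$ cause changes greater than $\theta_0$. This is a contradiction. ∎

### Proof of Theorem 1

Put $\Xi=(\Lambda\log m)^L/\varepsilon$, and call a quantity *moderate* if it is at most $\Xi^{O(1)}$. We may assume $\Xi\le m$, since otherwise the claim is vacuous. Lemma 6 with $\gamma=1/m$ then gives a moderate bound for every $\Lambda$-bounded network of depth $L$ with $m^{O(1)}$ sites.

**Labels.** Define

$$\delta_\ell=\frac{\varepsilon}{K\Lambda}\,(16K\Lambda^2)^{\ell-L}.$$

For a site $u$ of the real run in layer $\ell$, let $I(u)$ be the smallest interval containing $\{j:\mu_u(j)>\delta_\ell\}$. Let $\mathcal C$ be the set of sites with nonempty labels. By Lemma 7(i) with threshold $\delta_0$, there is a moderate $R_1\ge1$ such that $|\mathcal C|\le R_1$ except with probability $\varepsilon/2+O(1/m)$.

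**Auxiliary heads.** An attention edge may be hidden at one corner because other sites of $\mathcal C$ dominate the softmax. We isolate the edges by coloring. Give each site of the extended network an independent uniform color from $[Q]$, where $Q=\lceil R_1^2/\varepsilon\rceil$. Except with further probability $\varepsilon/2$, the sites of $\mathcal C$ have distinct colors.

Regard the residual connection of $u$ as an extra head that sees only $u^-$. For each head of $u$ and each color visible to it, add a *probe*. This is a new site with predecessor $u^-$ and one head. It uses the logits of the given head, but sees only sites of the given color. Its value for $w$ is $\frac12(1,h_w)$, placed in a summand reserved for $w$ in an $\ell_1$ direct sum. Its activation is the head output, so its $w$-component is

$$\tfrac12(\alpha_w,\ \alpha_wh_w),\qquad\text{with norm }\|(r,h)\|=|r|+\|h\|.\tag{2}$$

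No site reads a probe. Since our bounds are independent of dimension, the enlarged network is still $\Lambda$-bounded. It has $m^{O(1)}$ sites.

Let $\Psi_u$ be the tuple of all probes of $u$, with the sum norm. For every coloring, Lemma 6 bounds the total influence of all $h_u$ and $\Psi_u$ by a moderate quantity, with probability at least $1-1/m$. There are $O(mL)$ such functions. Apply Lemma 7(ii) to them with

$$\tau=\delta_0/R_1,\qquad\theta=\tau\delta_0/(4K).$$

Its failure probability is a moderate quantity divided by $m$. Assume from now on that all three good events hold. In particular:

> **(∗)** On the face of a link $b$, no $h_u$ and no $\Psi_u$ is $\theta$-sensitive to links on both sides of $b$.

**Faithfulness.** The replacements in (C1) move each layer-$\ell$ activation by at most $K\delta_\ell$. By Lemma 4, the output moves by at most $\Lambda(5\Lambda^2)^{L-\ell}K\delta_\ell\le\varepsilon$.

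**Exact labels.** The endpoints $a,c$ of $I(u)$ have $\mu_u>\delta_\ell$. Suppose $a<b<c$ and $\mu_u(b)\le\delta_\ell/4$. Add $b$ to the corners that witness the sensitivity to $a$ and to $c$. Both changes remain above $\delta_\ell/2\ge\theta$, contradicting (∗). Thus $\mu_u(j)>\delta_0/4$ throughout $I(u)$.

**Composition.** The assertion for layer 0 holds because a token depends on at most one link. Let $u\in\mathcal C$ lie in layer $\ell+1$. Write $\delta=\delta_\ell$ and $\delta'=2K\delta$, so that $\delta_{\ell+1}=8\Lambda^2\delta'$.

Let $W$ be the set of layer-$\ell$ sites $w$ that satisfy both of the following:

- $\max_j\mu_w(j)>\delta'$;
- some head of $u$, possibly the residual head, gives $w$ weight at least $\tau$ at some corner.

*Claim A. If $\mu_u(j)>\delta_{\ell+1}$, then $j\in I(w)$ for some $w\in W$.*

Suppose not, and compare two corners that differ in $j$. Then $\Delta_{u^-}\le\delta'$. Every site with $\Delta_w>\delta'$ has weight less than $\tau$ in every head at both corners, and there are at most $R_1$ such sites. Hence

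$$\sum_w\alpha_w\Delta_w\le\delta'+2\tau R_1\le2\delta'.$$

By (1), $\Delta_u\le8\Lambda^2\delta'=\delta_{\ell+1}$ for every such pair of corners, a contradiction.

*Claim B. Let $w\in W$ and $b\notin I(w)$, and suppose $\mu_{u^-}(b)\le\delta'$. Then $\Psi_u$ is $\theta$-sensitive to some link of $I(w)$ on the face of $b$.*

Choose a head and a corner $S$ at which $w$ has weight at least $\tau$. The probe for that head and the color of $w$ also gives $w$ weight at least $\tau$. Every other site visible to this probe lies outside $\mathcal C$. So passing to $S_0=S\cup\{b\}$ moves every visible site, including $w$, by at most $\delta$. The logits move by at most $\Lambda(\delta+\delta')\le1/4$. The probe's weight $\alpha$ on $w$ at $S_0$ is therefore at least $e^{-1/2}\tau\ge\tau/2$.

Suppose the claim fails. Let $S_1$ differ from $S_0$ only inside $I(w)$. Write $\alpha_1$ for the probe's weight on $w$ at $S_1$, and $h,h_1$ for the activations of $w$ at $S_0,S_1$. Between these corners $\Psi_u$ moves by at most $K\theta$. By (2),

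$$\alpha\|h-h_1\|\le\|\alpha h-\alpha_1h_1\|+|\alpha-\alpha_1|\le2K\theta.$$

Hence $\|h-h_1\|\le4K\theta/\tau\le\delta$.

Every corner is reached from some such $S_1$ by toggling at most $K-1$ links outside $I(w)$. So the activation of $w$ is within $K\delta$ of $h$ at every corner. This gives $\mu_w(j)\le2K\delta=\delta'$ for all $j$, contradicting $w\in W$. Claim B follows.

By Claim A, $W$ is nonempty. Choose $w_1\in W$ whose label starts furthest left, and $w_2\in W$ whose label ends furthest right. Claim A places both endpoints of $I(u)$ in the smallest interval containing these two labels.

Suppose $b$ lies in a gap between them. If $\mu_{u^-}(b)\le\delta'$, then Claim B applies to both $w_1$ and $w_2$ and contradicts (∗). Hence $b\in I(u^-)$, which proves (C3).

Finally, choose $c_k$ so that $R$ exceeds $R_1$, $1/\tau$, $4/\delta_0$ and the moderate factor in the failure probability. The circuit does not depend on the coloring, so the probability bound holds over the instance and replacements alone. ∎

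### Proof of Corollary 2

(a) By (C3), a layer-$\ell$ label has at most $3^\ell$ links. So none meets both $D$ and $D'$. Apply (C1) with $S=\emptyset$, taking $S_u=D'$ at the patched sites and $S_u=D$ elsewhere. The patched output is $\varepsilon$-close to the clean output. If the clean output gives $y(x)$ probability at least $2/3$, the patched output gives it at least $\frac23e^{-1/4}>\frac12$.

(b) Each corner is distributed as an instance. So, except with probability $3\,\mathrm{err}$, the model gives the correct answer probability at least $2/3$ on $x$, $x^{\{0\}}$ and $x^{\{k+1\}}$. Resampling the final record preserves the answer with probability $1/M$. Resampling the query preserves it with probability at most $1/M+K/m$, because the two paths meet with probability at most $K/m$.

Outside these events, each of the two corruptions changes a log-probability by at least $\ln2$. It therefore moves the output site by at least $(\ln2)/\Lambda>\delta_L$. The output label contains 0 and $k+1$, so it is the entire chain.

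By (C3), each link in a label above layer 0 lies in the label of a source. Descending through the layers gives the paths. For the third item, take a site in the lowest layer that has a label of length at least $r$. Either that label is a singleton in layer 0, or it is covered by three labels of length less than $r$.

For the last item, only query sites can have 0 in their labels. Descending from the output, the query's label in every layer $\ell$ therefore has the form $[0,e_\ell]$, with $e_0=0$ and $e_L=k+1$. Apply (C3) to the query site $u$ in layer $\ell+1$. One of $w_1,w_2$ has 0 in its label, so it equals $u^-$ and there is no gap. If $e_{\ell+1}>e_\ell$, the other is a document site whose label contains $(e_\ell,e_{\ell+1}]$. One of these $L$ increments is at least $(k+1)/L$. ∎

## 6 Lower Bounds for High-Gain Models

We now show that the bracketing of the chain is not forced, and that Theorem 1 fails once $\Lambda^L$ is polynomial in $m$. In this section $M\le m$, each record is one token, and $C$ is a sufficiently large constant.

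**A bounded lookup.** Encode a token by a string in $\{\pm1\}^d$, with $d=O(\log m)$. The string lists its own key and its *content*, namely a parent key and a type. The activation is this string divided by $2\sqrt d$. We describe values in unscaled units and extend each $\Phi$ by Euclidean projection onto the unit ball. The projection is inactive in all runs considered.

To follow a pointer, a head looks at the $m$ tokens of the target level. Its logit is $\frac12\ln(8m)$ times the inner product of the pointer and the key. The matching token receives weight at least $8/9$. The coordinatewise map

$$\mathrm{snap}(t)=\max(-1,\min(1,2t))$$

then recovers that token's content exactly. The readout compares type codes in the same way and gives the stored type probability at least $8/9$. All Lipschitz constants are $O(\log^2m)$.

**Proposition 8 (every binary bracketing occurs).** *List the levels in the order $k+1,\dots,1$. For every binary bracketing of the links of height $L$, there is a causal, one-head, $C\log^2m$-bounded Transformer of depth $L$ with $\mathrm{err}=0$ that composes the links according to that bracketing.*

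*Proof.* Process each bracket $[a,c]=[a,b]\cup[b+1,c]$ in the layer equal to its height. Every level-$a$ token looks up its current pointer in level $b+1$ and replaces its content by the content found there. For $a=0$, the query does this. By induction, the token then holds the content reached at level $c$. Brackets of equal height are disjoint, so the updates do not conflict. The root bracket delivers the answer to the query. ∎

The left comb is the schedule of [1], and the balanced bracketing is pointer doubling as in [13].

**Theorem 9 (delocalized solvers).** *Let $m$ be large, $\Lambda\ge C\log^2m$ and $L\ge k+4$, and put $m$ blanks between the records and the query. There is a causal $\Lambda$-bounded Transformer of depth $L$ and residual dimension $O(\log m)$, with $\mathrm{err}=0$, that has a layer with the following property. For every corruption of one record, patching any set of at most*

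$$\tfrac14\min\{m^{1/8},\ \Lambda^{L/(2k+10)}\}$$

*sites of that layer from the clean run leaves the corrupted output exactly unchanged. With probability at least $1-1/M$, the model has no $(1/4,R)$-binding circuit with $R$ at most this number.*

*Proof.* Let $r$ be the largest power of two not exceeding $\min(\Lambda,m^{1/4})$. Let $D$ be the largest integer with $2D\le L-k-2$ and $r^D\le\sqrt m$. Then $D\ge1$. Put $P=r^D$.

Either $P>m^{1/4}$, or $D=\lfloor(L-k-2)/2\rfloor\ge L/(k+5)$. Since $r\ge\min(\Lambda,m^{1/4})^{1/2}$, in both cases $P$ is at least the minimum in the statement. Also $(2D+1)P\le m$ for large $m$.

*Spreading the records.* Divide the positions before the query into blocks of length $P$, and write offsets within a block as $D$ digits in base $r$. Blanks and unused positions hold zero. Let $\mathsf H$ be the symmetric $r\times r$ Hadamard matrix, so that $\mathsf H^2=rI$.

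In layer $i\le D$, each block receives the result of applying $\mathsf H/r$, along digit $i$, to the preceding block. This uses $r$ heads, each reading one earlier position. After $D$ layers, the data have moved $D$ blocks to the right and have been multiplied by $\mathsf H^{\otimes D}/P$.

*Recovering them.* The next $D$ layers do the same with $\mathsf H$ in place of $\mathsf H/r$. Their Lipschitz constant is $r\le\Lambda$, and they restore the original codes. The blanks leave room for all $2D$ shifts. One more layer applies snap.

The query stays unchanged up to this point. It then performs $k+1$ lookups on the shifted records, and any remaining layers are the identity. The model is correct on every instance.

*Patching layer $D$.* Corrupting one record changes each coordinate of each layer-$D$ site by at most $2/P$. Each value in the next $D$ layers is a combination of layer-$D$ values with coefficients in $\{0,\pm1\}$. Patching at most $P/4$ sites therefore changes each of its coordinates by at most $1/2$.

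Unpatched coordinates lie in $[-1,1]$, so the patched activations stay in the unit ball. The snap layer returns exactly the records of the corrupted run, and the output is unchanged.

Finally, suppose there were a binding circuit with at most $P/4$ sites. By (C1), patching its layer-$D$ sites from $x$ into $x^{\{k+1\}}$ would give an output $1/4$-close to the clean one. This is impossible when the two answers differ, which has probability $1-1/M$. ∎

**Summary.** Suppose $\Lambda\ge C\log^2m$ and $L\ge k+4$. If $L\log\Lambda=o(\log m)$, every $\Lambda$-bounded model has a binding circuit of size $m^{o(1)}$ with probability tending to one. If $L\log\Lambda=\Omega(\log m)$, some exact solver requires $m^{\Omega(1)}$ sites.

## 7 Discussion

The results separate two kinds of information in a causal signature. Within the bounded regime and on random pointers, localization and contiguity hold for all weights, and the tests of Corollary 2(a) follow from accuracy. Observing them is therefore not evidence of length extrapolation beyond what accuracy already provides. Solvers can still differ in how they bracket the chain and where they store each segment. These are the natural quantities for a mechanistic leaderboard to report.

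Theorem 9 also corrects the suggestion that small dimension makes bindings localizable. Its construction with $r=2$ has two heads, logarithmic width and logarithmic depth, yet it has a layer at which patches of order $\sqrt m$ sites restore nothing. The controlling parameter is the cumulative gain $\Lambda^L$.

The results have several limitations.

- The bounds are asymptotic and give no numerical guarantee at the sizes of deployed models.
- The circuit depends on the instance and on the replacements. It describes the response to corruptions of the queried chain, and it need not sit at the records' own positions.
- We prove that small sets of sites restore the answer. We do not prove that a single site does.
- Contiguity is proved for fixed $k$ and independent random pointers. In a grammar-generated tree, position can reveal ancestry, and there we obtain only the localization of Theorem 3.
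- State-space layers and unnormalized linear attention are outside our model class.

## 8 Conclusion

On random pointer-chasing with a fixed hop count, every accurate softmax Transformer with $(\Lambda\log m)^L=m^{o(1)}$ retrieves its answer by joining contiguous segments of the chain at a small set of sites. Interchange interventions on those sites act as interventions on the corresponding links. Localization can fail once the gain is polynomial in $m$. Below that threshold, the binding structure that ATR⁺⁺ was designed to detect is forced on every solver.
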